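# Hiding Sensitive Genotypes with Perfect Privacy When the Model Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Cho and El Rouayheb showed how to erase part of a genetic sequence so that the remainder is exactly independent of a set of sensitive genotypes. Their mechanism needs the exact law of the sequence. We ask what perfect privacy costs when the parameters of that law are known only approximately. For stationary Markov chains, the cost is the length of the shortest interval containing the sensitive positions, up to an additive constant depending only on the chain. In particular, one position can be hidden with $O(1)$ expected erasures by a mechanism that knows nothing about the transition matrix. This mechanism also erases the far end of the sequence, which is unavoidable: whatever hides the first position of an unknown chain hides the last. For hidden Markov models with unknown transitions and emissions, nothing can be released. For the Li–Stephens model with a known panel, generic marker spacing and just two unknown scalars, every position correlated with a sensitive one must be erased.

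## I. Introduction

### A. Motivation

A person who shares a genome may want a few disease-related genotypes to stay secret. Masking them is not enough, since their neighbors predict them. Ye, Cho and El Rouayheb [1] therefore posed the *genotype-hiding problem*: erase as few positions as possible so that the released sequence is independent of the sensitive ones. They gave a sequential mechanism for any known distribution and proved it optimal for the first position of a Markov chain. Ye, Liu, Parag and El Rouayheb [2] related this case to strong stationary times and bounded the expected number of erasures independently of the sequence length. Positive leakage budgets are treated in [3], [4].

All these mechanisms are computed from the law of the data, which in practice is an estimate. Theorem 4 of [1] bounds the resulting leakage by the relative entropy between the true and estimated laws of the whole sequence. For a fixed error in the parameters, that bound typically grows linearly with the length and eventually exceeds the entropy of the secret. This leads to our question.

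*Can the leakage be kept at exactly zero when the parameters are only approximately known, and how many erasures does this take?*

Requiring privacy for a family of priors is the idea behind Pufferfish privacy [5], [6] and the uniform mechanisms of [7]. The mechanisms studied there tolerate some leakage, and we know of no earlier treatment of the question above.

Our techniques are closest to those of exact sampling from unknown sources. The construction uses probability-preserving rearrangements, as von Neumann [8] and Elias [9] did, and in particular rotations, as Dijkstra [10] did. Crank and Fill [11] proved that one trajectory of an unknown chain does not permit interruptible exact sampling from its stationary law. This rules out the route through strong stationary times. We borrow their use of divisibility by tree polynomials for one of our converses.

### B. Genetics background

The standard model of a haplotype, due to Li and Stephens [12], copies segments from a panel of reference haplotypes with occasional errors. The chance of switching haplotypes between two markers depends on their distance and on a recombination rate. The panel and the marker positions can be looked up. The recombination and error rates must be estimated.

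### C. Setup and contributions

We call a mechanism *universal* if it is perfectly private for every value of the parameters. Privacy on a neighborhood of an estimate, however small, already implies universality. The table gives the optimal expected number of erasures for a sequence of length $n$.

| Model and sensitive set | Known parameters | Unknown parameters |
|---|---|---|
| Markov chain, one position | $O(1)$ | $O(1)$ |
| Markov chain, positions $1$ and $n$ | $O(1)$ | $n$ |
| Hidden Markov model, one position | $O(1)$ | $n$ |
| Li–Stephens, generic spacing, one position | $O(1)$ | $n$ |
| Li–Stephens, even spacing, one position | $O(1)$ | $\Omega(\sqrt{n/\log n})$ |

The last two rows assume that all positions are correlated with the sensitive one and that marker spacings are bounded below. The last column is our contribution. The middle column follows from a classical regeneration argument, recalled in Appendix C.

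Section II defines the problem, and Section III states the bounds for Markov chains and arbitrary sensitive sets. Section IV constructs the mechanism, and Section V proves the converses. Section VI treats hidden Markov models, and Section VII lists what remains open.

## II. The Universal Genotype-Hiding Problem

Let $\mathbf X=(X_1,\dots,X_n)$ take values in $\mathcal X^n$, where $|\mathcal X|=q\ge2$. Let $\mathcal K\subseteq[n]$ be a nonempty set of sensitive positions, and put
$$\operatorname{span}(\mathcal K)=\max\mathcal K-\min\mathcal K+1.$$
As in [1], a *mechanism* is a channel $w(\mathbf y|\mathbf x)$ satisfying the faithfulness condition $Y_i\in\{X_i,*\}$. We write $e(\mathbf y)$ for the number of erasures in $\mathbf y$. An output $\mathbf y$ is *possible* if $w(\mathbf y|\mathbf x)>0$ for some $\mathbf x$.

A *model* is a family of laws $p_\vartheta$ on $\mathcal X^n$, indexed by a connected open subset of a Euclidean space, with each $p_\vartheta(\mathbf x)$ positive and real-analytic in $\vartheta$.

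**Definition 1.** A mechanism is *universal* for a model and a set $\mathcal K$ if $I(X_{\mathcal K};\mathbf Y)=0$ under every $p_\vartheta$.

**Lemma 1.** *If $I(X_{\mathcal K};\mathbf Y)=0$ for a set of parameters of positive Lebesgue measure, then the mechanism is universal.*

*Proof.* Each difference $\Pr(\mathbf Y=\mathbf y,X_{\mathcal K}=u)-\Pr(\mathbf Y=\mathbf y)\Pr(X_{\mathcal K}=u)$ is real-analytic in $\vartheta$. If it vanishes on a set of positive measure, it vanishes identically. ∎

Thus all our converses apply to a designer who knows the parameters to any finite precision.

In the *Markov model*, $\mathbf X$ is a stationary chain whose transition matrix $P$ has positive entries. The parameters are the off-diagonal entries. Let $\pi$ be the stationary law, let $\pi_*=\min_a\pi_a$, and let $\tilde P(a,b)=\pi_bP(b,a)/\pi_a$ be the time reversal. The uniform mixing time is
$$\tau=\min\{t\ge1:\ |P^t(a,b)/\pi_b-1|\le\tfrac12\text{ for all }a,b\}.$$
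The matrices $P$ and $\tilde P$ have the same $\pi$ and $\tau$. For a matrix $M$ and a word $\mathbf x$, we write $M[\mathbf x]=\prod_iM(x_i,x_{i+1})$.

When $P$ is known and $\mathcal K=\{1\}$, the least expected number of erasures is, by [1, Corollary 1],
$$\sum_{t=0}^{n-1}\delta_t(P),\qquad\text{where }\ \delta_t(P)=1-\sum_v\min_uP^t(u,v).\tag{1}$$

## III. Performance Bounds

All statements in this section concern the Markov model. The implied constants are absolute.

**Theorem 1.** *For every $n$ and $\mathcal K$ there is a universal mechanism that satisfies, for every $P$,*
$$\mathbb E[e(\mathbf Y)]\le\operatorname{span}(\mathcal K)+O\!\left(q^4\tau^2/\pi_*^2\right).$$
*For every integer $d\ge1$ there is also a universal mechanism with $\mathbb E[e(\mathbf Y)]\le\operatorname{span}(\mathcal K)+O(q^2d/\pi_*)$ whenever $128q^2\tau/\pi_*\le d$.*

By the second statement, a rough estimate of $\tau/\pi_*$ makes the overhead linear in the mixing time. A wrong estimate can cost utility, but never privacy.

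**Theorem 2.** *Every possible output of a universal mechanism has at least $\operatorname{span}(\mathcal K)$ erasures.*

For each fixed $P$, the optimal rate $1-\mathbb E[e(\mathbf Y)]/n$ is therefore $1-\operatorname{span}(\mathcal K)/n$, up to a term of order $1/n$, uniformly in $\mathcal K$.

**Theorem 3.** *A mechanism is universal for $\mathcal K=\{1\}$ if and only if it is universal for $\mathcal K=\{n\}$.*

Call a mechanism *causal* if, for each $i$, the law of $(Y_1,\dots,Y_i)$ given $\mathbf X$ depends only on $(X_1,\dots,X_i)$.

**Corollary 1.** *A universal mechanism for $\mathcal K=\{1\}$ always erases position $n$, and*
$$\mathbb E[e(\mathbf Y)]\ge\sum_{0\le t<\lfloor n/2\rfloor}\bigl(\delta_t(P)+\delta_t(\tilde P)\bigr).$$
*If it is also causal, it erases everything.*

Comparison with (1) shows that, for reversible chains, any uncertainty about $P$ at least doubles the limiting cost. Moreover, the mechanisms of [1], [2] for the first position are causal. By Lemma 1, once such a mechanism is built from an estimate and can release anything, it leaks for almost every true $P$.

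## IV. Privacy Mechanism

We first hide the initial symbol of a chain, indexed here as $X_0,\dots,X_N$. The mechanism works inward from both ends. It looks for two blocks that together form a closed walk, because a closed walk can be rotated without changing its weight under any $P$.

For a cyclic word $\omega\in\mathcal X^{\mathbb Z_{2d}}$, define
$$P\langle\omega\rangle=\prod_{i\in\mathbb Z_{2d}}P(\omega_i,\omega_{i+1}),\qquad c_\omega(z,u)=\bigl|\{i\in\mathbb Z_{2d}:\omega_i=z,\ \omega_{i+d}=u\}\bigr|,$$
and
$$\alpha(\omega)=\frac{\min_{u\in\mathcal X}c_\omega(\omega_0,u)}{c_\omega(\omega_0,\omega_d)}\in[0,1].$$
This is the release ratio of [1], with counts taken from the data in place of probabilities taken from the model.

**Lemma 2.** *For all $z,a\in\mathcal X$,*
$$\sum_{\omega:\ \omega_0=z,\ \omega_d=a}\alpha(\omega)P\langle\omega\rangle=g_d(z):=\frac1{2d}\sum_\omega P\langle\omega\rangle\min_uc_\omega(z,u).\tag{2}$$
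*In particular, the left side does not depend on $a$.*

*Proof.* Both $P\langle\omega\rangle$ and $c_\omega$ are invariant under rotation. So for each $i$, the left side equals
$$\sum_{\omega:\ c_\omega(z,a)>0}\frac{\mathbb 1\{\omega_i=z,\ \omega_{i+d}=a\}}{c_\omega(z,a)}\,P\langle\omega\rangle\min_uc_\omega(z,u).$$
Average over $i$, and note that words with $c_\omega(z,a)=0$ contribute nothing to $g_d(z)$. ∎

Fix positive integers $d_1\le d_2\le\cdots$, and put $D_0=0$ and $D_j=d_1+\dots+d_j$.

**Privacy mechanism.** Carry out the following steps in rounds $j=1,2,\dots$.

1. If $2D_j>N$, erase the whole sequence and stop.
2. Read the left block $(x_{D_{j-1}},\dots,x_{D_j})$ and the right block $(x_{N-D_j},\dots,x_{N-D_{j-1}})$. The round fails unless $x_{D_{j-1}}=x_{N-D_{j-1}}$ and $x_{D_j}=x_{N-D_j}$.
3. If both equalities hold, join the blocks into the cyclic word given by $\omega_i=x_{N-D_j+i}$ and $\omega_{d_j+i}=x_{D_{j-1}+i}$ for $0\le i\le d_j$. The round succeeds with probability $\alpha(\omega)$ and fails otherwise.
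4. On success, release $x_{D_j},\dots,x_{N-D_j}$, erase the rest and stop. On failure, go to the next round.

The mechanism is faithful, always erases $X_0$, and never refers to $P$. Round $j$ takes $O(d_j+q)$ operations.

*Proof of privacy.* We show by induction on $N$ that the law of the output given $X_0=u$ does not depend on $u$. The difficulty is that earlier failures might carry information about $u$. Let $f_N(u)$ be the conditional probability that everything is erased. For $N<2d_1$ we have $f_N\equiv1$, which starts the induction.

Let $\mathbf l$ and $\mathbf r$ be words indexed by $0,\dots,D_j$. Let $\phi_j(\mathbf l,\mathbf r)$ be the probability that rounds $1,\dots,j$ all fail on an input that begins with $\mathbf l$ and ends with $\mathbf r$. It depends neither on the rest of the input nor on $N\ge2D_j$. When $N=2D_j$, the input consists of $\mathbf l$ and $\mathbf r$ overlapping in one symbol. Hence
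$$f_{2D_j}(u)=\sum_{a}\ \sum_{\substack{\mathbf l,\mathbf r:\ l_0=u\\ l_{D_j}=r_0=a}}P[\mathbf l]\,P[\mathbf r]\,\phi_j(\mathbf l,\mathbf r).\tag{3}$$

Now let $\mathbf y$ be the output that releases, in round $j$, a word $\mathbf b$ beginning and ending with $z$. Split the input into its two outer parts, the two blocks of round $j$, and $\mathbf b$. Then
$$
\begin{aligned}
\Pr(\mathbf Y=\mathbf y\mid X_0=u)
&=\sum_a\ \sum_{\substack{\mathbf l,\mathbf r:\ l_0=u\\ l_{D_{j-1}}=r_0=a}}P[\mathbf l]P[\mathbf r]\,\phi_{j-1}(\mathbf l,\mathbf r)\sum_{\substack{\omega_0=z\\ \omega_{d_j}=a}}\alpha(\omega)P\langle\omega\rangle\,P[\mathbf b]\\
&\overset{(a)}=f_{2D_{j-1}}(u)\,g_{d_j}(z)\,P[\mathbf b],
\end{aligned}
$$
where (a) uses (2) and then (3). Since $2D_{j-1}<N$, the induction hypothesis shows that this is independent of $u$. The only other output is the fully erased one, and its probability is one minus the sum of these. ∎

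Let $J$ be the round in which the mechanism stops. Whether it stops in step 1 or in step 4, it makes at most $2D_J$ erasures.

**Lemma 3.** *Put $d^*=\lceil128q^2\tau/\pi_*\rceil$ and $\gamma=\pi_*/(384q^2)$. If $d_{j_0}\ge d^*$, then $\Pr(J>j_0+2k)\le(1-\gamma)^k$ for all $N$ and all $k\ge0$.*

The proof is in Appendix A.

*Proof of Theorem 1.* Let $a=\min\mathcal K$ and $b=\max\mathcal K$, and erase positions $a,\dots,b$. Run the mechanism on $(X_b,X_{b+1},\dots,X_n)$ and, with independent randomness, on $(X_a,X_{a-1},\dots,X_1)$. Given $(X_a,\dots,X_b)$, these are independent chains with matrices $P$ and $\tilde P$. The law of each output does not depend on the starting symbol, so $\mathbf Y$ is independent of $(X_a,\dots,X_b)$.

With $d_j=j$, Lemma 3 applies with $j_0=d^*$. Each run then costs at most
$$\mathbb E[J(J+1)]=O\bigl((d^*+1/\gamma)^2\bigr)=O(q^4\tau^2/\pi_*^2).$$
With $d_j\equiv d\ge d^*$, it applies with $j_0=1$, and each run costs at most $2d(1+2/\gamma)$. ∎

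*Example.* The role of the far end is easiest to see in the smaller model of binary symmetric chains with unknown flip probability $\epsilon<1/2$, with $\mathcal K=\{1\}$. Let $Z_i=X_i\oplus X_{i+1}$, and let $T$ be the first $i<n/2$ with $Z_i\ne Z_{n-i}$. Erase the first $T$ and the last $T$ symbols, or everything if there is no such $i$.

Complementing the erased symbols flips $X_1$ and preserves the output. It exchanges $Z_T$ with $Z_{n-T}$ when $T$ exists and changes no other $Z_i$, so it also preserves the probability of the input. Privacy therefore holds for every $\epsilon$. The expected cost is at most $1/(\epsilon(1-\epsilon))$, whereas (1) tends to $1/(2\epsilon)$.

## V. Optimality

### A. The cost of the span

*Proof of Theorem 2.* Let $\mathcal K=\{k_1<\dots<k_r\}$, and fix a possible output $\mathbf y$. We compute with polynomials in the off-diagonal entries of $P$.

Let $T_v$ be the determinant of $I-P$ with row and column $v$ deleted. It is homogeneous of degree $q-1$ and involves no variable from row $v$. By the Markov chain tree theorem, $T_v>0$ for positive $P$, and $\pi_v=T_v/\sum_aT_a$. For $u\in\mathcal X^r$, set
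$$A_u=\sum_{\mathbf x:\ x_{\mathcal K}=u}w(\mathbf y|\mathbf x)\,T_{x_1}P[\mathbf x],\qquad B_u=T_{u_1}\prod_{i<r}P^{k_{i+1}-k_i}(u_i,u_{i+1}).$$
These are $\Pr(\mathbf Y=\mathbf y,X_{\mathcal K}=u)$ and $\Pr(X_{\mathcal K}=u)$, each multiplied by $\sum_aT_a$. Privacy says that
$$A_u=\kappa B_u\quad\text{for all }u,\tag{4}$$
where $\kappa=\Pr(\mathbf Y=\mathbf y)$ is a nonzero rational function of $P$.

We first claim that $\kappa$ is a polynomial; a similar step appears in [11]. By (4), its denominator in lowest terms divides every $B_u$. Summing over $u_2,\dots,u_r$ shows that the denominator divides every $T_v$. It therefore involves no variable from any row, and is constant.

Next we bound the degree of $\kappa$. The entries of $Q=P-I$ are linear forms, so the part of $P^t(a,b)$ of degree $t$ is $Q^t(a,b)$. For $t\ge1$ this is not the zero polynomial: when all entries of $P$ equal $1/q$, the matrix $Q^t=(-1)^{t-1}Q$ has no zero entry. Hence $\deg B_u=(q-1)+(k_r-k_1)$. Since $\deg A_u\le(q-1)+(n-1)$, equation (4) gives
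$$\deg\kappa\le n-\operatorname{span}(\mathcal K).\tag{5}$$

Finally, substitute $P(a,b)=\mu_b$, where $\mu$ is a probability vector with $q-1$ free coordinates. The substitution is affine, so it does not raise the degree. The symbols are now i.i.d., and $\kappa$ becomes the nonzero polynomial $\sum_{\mathbf x}w(\mathbf y|\mathbf x)\prod_i\mu_{x_i}$. By faithfulness it is divisible by $\prod_{i:\,y_i\ne*}\mu_{y_i}$, which has degree $n-e(\mathbf y)$. Comparison with (5) gives $e(\mathbf y)\ge\operatorname{span}(\mathcal K)$. ∎

### B. Hiding the first position hides the last

*Proof of Theorem 3.* Time reversal maps the Markov model onto itself, so one implication suffices. Suppose the mechanism is universal for $\{1\}$, and fix $\mathbf y$. For any real $q\times q$ matrix $M$, define the matrix $F(M)$ by
$$F(M)(u,v)=\sum_{\mathbf x:\ x_1=u,\ x_n=v}w(\mathbf y|\mathbf x)\,M[\mathbf x].$$
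We will show that $F(M)$ commutes with $M$.

Privacy says that the row sums of $F(P)$ are equal for every positive stochastic $P$. This is a polynomial identity, so it holds for every real $P$ with unit row sums. For each such $P$, the all-ones vector $\mathbf 1$ is an eigenvector of $F(P)$.

Suppose $Mh=\lambda h$, where $\lambda$ is real and nonzero and $h$ is real with no zero entry. With $H=\operatorname{diag}(h)$, the matrix $P=\lambda^{-1}H^{-1}MH$ has unit row sums. Products along words telescope, so
$$F(P)=\lambda^{-(n-1)}H^{-1}F(M)H.$$
It follows that $h=H\mathbf 1$ is an eigenvector of $F(M)$.

The matrices with $q$ distinct nonzero real eigenvalues, and with no zero entry in any eigenvector, form a nonempty open set. On this set $M$ and $F(M)$ share an eigenbasis, so they commute. The identity $F(M)M=MF(M)$ is polynomial and therefore holds for all $M$.

For positive stochastic $P$ we now have $\pi F(P)P=\pi PF(P)=\pi F(P)$. Uniqueness of the stationary vector gives $\pi F(P)=\kappa\pi$ for a scalar $\kappa$. Entry $v$ of this equation reads $\Pr(\mathbf Y=\mathbf y,X_n=v)=\kappa\pi_v$. Hence $\mathbf Y$ is independent of $X_n$. ∎

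*Proof of Corollary 1.* As observed in [1], if $\mathbf Y$ is independent of $X_k$, then
$$\Pr(Y_i=v)=\min_u\Pr(Y_i=v\mid X_k=u)\le\min_u\Pr(X_i=v\mid X_k=u).$$
By Theorem 3 this applies with both $k=1$ and $k=n$. Thus $\Pr(Y_i=*)\ge\max\{\delta_{i-1}(P),\delta_{n-i}(\tilde P)\}$. Since $\delta_0=1$, position $n$ is always erased, and summing over $i$ gives the stated bound.

If the mechanism is causal, its first $i$ outputs form a universal mechanism of length $i$, which must erase position $i$. ∎

## VI. Hidden Markov Models

### A. Unknown transitions and emissions

Consider stationary hidden Markov models with a fixed number $m\ge2$ of states. The parameters are a positive transition matrix and a positive emission matrix.

**Theorem 4.** *For this model and any nonempty $\mathcal K$, the only universal mechanism erases every position.*

*Proof.* Fix $k\in\mathcal K$ and an output $\mathbf y$. Let $f(\mu)$ be the probability of $\mathbf y$ when the input is i.i.d. with law $\mu$. Letting every state emit $\mu$ shows that, for such an input, $\Pr(\mathbf Y=\mathbf y,X_k=u)=f(\mu)\mu_u$.

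Now let state $1$ emit $\mu$ and the other states emit $\nu$. Use the transition matrix $rI+(1-r)\mathbf 1\lambda$, where $\lambda$ is a positive probability row vector with $\lambda_1=1/2$. As $r\to1$, the law of $\mathbf X$ tends to $\frac12(\mu^{\otimes n}+\nu^{\otimes n})$. Independence survives the limit, so
$$\tfrac12\bigl(f(\mu)\mu_u+f(\nu)\nu_u\bigr)=\tfrac14\bigl(f(\mu)+f(\nu)\bigr)(\mu_u+\nu_u).$$
Equivalently, $(f(\mu)-f(\nu))(\mu_u-\nu_u)=0$ for every $u$. Hence $f$ is constant.

If $y_i=a\ne*$ for some $i$, faithfulness gives $f(\mu)\le\mu_a$ for all $\mu$. The constant is then zero, and $\mathbf y$ is not possible. ∎

### B. The Li–Stephens model

Let $\mathcal X=\{\pm1\}$. The designer knows a panel $h_{i,s}\in\{\pm1\}$, with $i\in[n]$ and $s\in[m]$, and marker positions $\xi_1<\dots<\xi_n$. The hidden state $S_1$ is uniform on $[m]$. With probability $e^{-\rho(\xi_{i+1}-\xi_i)}$ the state $S_{i+1}$ copies $S_i$, and otherwise it is drawn uniformly afresh. Each $X_i$ equals $h_{i,S_i}$, flipped independently with probability $\theta$.

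Only $\rho>0$ and $\theta\in(0,\frac12)$ are unknown. The model of [1] is the case $\xi_i=i$, with crossover probability $(1-e^{-\rho})(m-1)/m$. Define the panel means and covariances by
$$\bar h_i=\frac1m\sum_sh_{i,s},\qquad C_{ij}=\frac1m\sum_sh_{i,s}h_{j,s}-\bar h_i\bar h_j.$$
For $i\ne j$, the symbols $X_i$ and $X_j$ are correlated exactly when $C_{ij}\ne0$.

**Theorem 5.** *Consider a universal mechanism for this model, and let $k\in\mathcal K$.*

*(a) If $j\ne k$, $C_{kj}\ne0$, and no other pair of markers is at distance $|\xi_j-\xi_k|$, then position $j$ is always erased.*

*(b) If $\xi_i=i$ and exactly $L$ positions $j\ne k$ have $C_{kj}\ne0$, then for all $\rho$ and $\theta$,*
$$\Pr\left(e(\mathbf Y)>\sqrt{\frac{\theta L}{8\ln(2n)}}\right)\ge1-\frac1n.$$

For almost every choice of marker positions, all pairwise distances are distinct. Part (a) then forces the erasure of every correlated position, however distant, which is the naive scheme that [1] improves on.

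Zero covariance is exceptional. For example, if $m$ is prime, any two nonconstant columns have $C_{ij}\ne0$. Indeed, $m^2C_{ij}/4=mn_{ij}-n_in_j$, where $n_i$, $n_j$ and $n_{ij}$ count the haplotypes with $+1$ at $i$, at $j$ and at both, and $m$ does not divide $n_in_j$.

Both parts of the theorem rest on the next lemma.

**Lemma 4.** *Let $\mathbf y$ be a possible output of a universal mechanism, and let $k\in\mathcal K$. Write $\langle\cdot\rangle$ for the average over $\mathbf x$ with weights proportional to $w(\mathbf y|\mathbf x)$. Then $\langle x_k\rangle=0$, and for every $t>0$,*
$$\sum_{i<j:\ \xi_j-\xi_i=t}C_{ij}\,\langle x_kx_ix_j\rangle=0.\tag{6}$$

*Proof.* Put $\beta=1-2\theta$. Then $2^np(\mathbf x)=\mathbb E\prod_i(1+\beta x_ih_{i,S_i})$ is a polynomial in $\beta$, namely
$$1+\beta\sum_i\bar h_ix_i+\beta^2\sum_{i<j}\bigl(\bar h_i\bar h_j+C_{ij}e^{-\rho(\xi_j-\xi_i)}\bigr)x_ix_j+O(\beta^3).$$
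Since $\mathbb E[X_k]=\beta\bar h_k$, privacy implies
$$\bigl\langle(x_k-\beta\bar h_k)\,2^np(\mathbf x)\bigr\rangle=0\qquad\text{for all }\beta\in(0,1),\ \rho>0.$$
The weights do not depend on the parameters, so every coefficient in $\beta$ vanishes. The constant coefficient is $\langle x_k\rangle$. The coefficient of $\beta^2$ is
$$\sum_{i<j}C_{ij}\langle x_kx_ix_j\rangle\,e^{-\rho(\xi_j-\xi_i)}$$
plus a term independent of $\rho$. The functions $\rho\mapsto e^{-\rho t}$, $t\ge0$, are linearly independent, which gives (6). ∎

*Proof of Theorem 5.* In (a), equation (6) with $t=|\xi_j-\xi_k|$ has one term and gives $\langle x_j\rangle=0$. If position $j$ were released, faithfulness would give $\langle x_j\rangle=y_j=\pm1$. Part (b) is proved in Appendix B. ∎

The spacing hypothesis in (a) cannot be dropped. Take $\xi_i=i$, $\mathcal K=\{1\}$, and the panel consisting of the two constant haplotypes. The involution $\sigma(\mathbf x)=-x_1x_n\cdot(x_n,\dots,x_1)$ preserves every law in the model and flips $x_1$. Releasing the positions where $\mathbf x$ and $\sigma(\mathbf x)$ agree is therefore universal. The rate of this mechanism tends to $1/2$.

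## VII. Conclusion and Future Work

For Markov chains, perfect privacy does not require knowledge of the transition matrix, and its cost is the span of the sensitive set plus a constant. For the hidden Markov models of Section VI, the bounded cost available with known parameters is lost under arbitrarily small uncertainty.

Three questions remain open. We have not determined the best additive constant in Theorem 1. For evenly spaced Li–Stephens markers we have no matching upper bound, and we do not know whether the rate can tend to one when all positions are correlated. Finally, our converses concern leakage that is exactly zero. It would be useful to find the trade-off between erasures and worst-case leakage over a confidence region.

## Appendix A: Proof of Lemma 3

Let $\Pi=\mathbf 1\pi$. For $k\ge1$ and $t\ge k\tau$ we have $P^t-\Pi=P^{t-k\tau}(P^\tau-\Pi)^k$. Since $|P^\tau-\Pi|\le\Pi/2$ entrywise,
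$$|P^t(a,b)-\pi_b|\le2^{-k}\pi_b.\tag{7}$$
Fix a letter $z$ with $\pi_z\ge1/q$.

*Step 1: if $d\ge d^*$, then $g_d(z)\ge\pi_z\pi_*/64$.*

Put $\ell=d-\tau+1$, so that $\ell\ge d/2\ge64q^2\tau/\pi_*$. In a cyclic word, consider the arcs $A=(\omega_0,\dots,\omega_{\ell-1})$ and $B=(\omega_d,\dots,\omega_{d+\ell-1})$. They are separated on each side by $\tau$ steps. The total weight of the cyclic words with given arcs is therefore
$$P[A]\,P^\tau(A_{\ell-1},B_0)\,P[B]\,P^\tau(B_{\ell-1},A_0)\ \ge\ \tfrac14\,\pi_{A_0}P[A]\ \pi_{B_0}P[B].$$
Also $c_\omega(z,u)\ge V_u:=|\{i<\ell:A_i=z,\ B_i=u\}|$. Hence
$$g_d(z)\ge\frac1{8d}\,\mathbb E\bigl[\min_uV_u\bigr],\tag{8}$$
where $A$ and $B$ are now independent stationary chains.

We have $\mathbb E[V_u]=\ell\pi_z\pi_u\ge64q\tau$. By (7) for $t\ge\tau$, and trivially for $t<\tau$,
$$|P^t(z,z)P^t(u,u)-\pi_z\pi_u|\le2^{1-\lfloor t/\tau\rfloor}.$$
Summing covariances gives
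$$\operatorname{Var}V_u\le2\ell\pi_z\pi_u\sum_{t\ge0}2^{1-\lfloor t/\tau\rfloor}=8\tau\,\mathbb E[V_u].$$
By Chebyshev's inequality, $\Pr(V_u<\frac12\mathbb E[V_u])\le32\tau/\mathbb E[V_u]\le1/(2q)$. So with probability at least $1/2$, every $V_u$ is at least $\ell\pi_z\pi_*/2$. Substituting in (8) and using $\ell\ge d/2$ proves the claim.

*Step 2: the tail bound.*

Imagine that all rounds with $2D_j\le N$ are carried out, with independent coins, even after a success. Take $j\ge j_0+1$ with $2D_{j+1}\le N$. Condition on the coins of rounds $1,\dots,j-2$ and on all $X_i$ with $i\le D_{j-2}$ or $i\ge N-D_{j-2}$. This determines the outcomes of those rounds.

Write $s=X_{D_{j-2}}$ and $s'=X_{N-D_{j-2}}$. The remaining symbols form a Markov bridge from $s$ to $s'$. By Lemma 2, round $j$ succeeds with conditional probability
$$\frac{\sum_aP^{d_{j-1}}(s,a)P^{d_{j-1}}(a,s')}{P^{N-2D_{j-2}}(s,s')}\ \sum_vg_{d_j}(v)\,P^{N-2D_j}(v,v).$$
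The numerator equals $P^{2d_{j-1}}(s,s')$, and all exponents are at least $\tau$. Keeping only $v=z$ and using (7) and Step 1, we find that this probability is at least
$$\frac13\cdot\frac{\pi_z\pi_*}{64}\cdot\frac{\pi_z}2\ge\gamma.$$

If $J>j_0+2k$, then $2D_{j_0+2k}\le N$ and the $k$ rounds $j_0+1,j_0+3,\dots,j_0+2k-1$ all fail. Successive conditioning bounds the probability of this by $(1-\gamma)^k$. ∎

## Appendix B: Proof of Theorem 5(b)

Let $s=\lfloor\sqrt{\theta L/(8\ln(2n))}\rfloor$. We must show that $\Pr(e(\mathbf Y)\le s)\le1/n$. Position $k$ is always erased, so we may assume $s\ge1$. Note that $s^2\le L/2$.

For a set $E\subseteq[n]$ containing $k$, call an integer $t\ge1$ *free* if it is not the distance between two elements of $E$. With each free $t$, associate the following equation in the unknown $a\in\mathbb R^E$, omitting terms whose indices fall outside $[n]$:
$$\sum_{i\in E}a_i\bigl(C_{i,i+t}X_{i+t}+C_{i,i-t}X_{i-t}\bigr)=0.\tag{9}$$
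Say that $E$ *fits* $\mathbf X$ if these equations have a common solution with $a_k=1$.

The erased set $E$ of $\mathbf Y$ always fits $\mathbf X$. To see this, apply (6) with a free $t$. No pair in the sum has both positions erased. A pair with both positions released contributes a multiple of $\langle x_k\rangle=0$. The remaining pairs give (9) with $a_i=\langle x_kx_i\rangle$, and $a_k=1$.

Now fix $E\ni k$ with $|E|\le s$. We bound the probability that it fits. From the $L$ positions $j$ with $C_{kj}\ne0$, discard those for which $|j-k|$ is not free and those with $2j-k\in E$. At most $s(s-1)+s$ are discarded, so at least $L/2$ remain. For a remaining $j$, the symbol $X_j$ enters the equation with $t=|j-k|$ only through the term $a_kC_{kj}X_j$.

Each equation involves at most $2s$ symbols. Repeatedly choose a remaining position and discard all positions that occur in its equation. This produces $j_1,\dots,j_r$, with $r\ge L/(4s)$, such that $X_{j_\nu}$ is absent from the equations of $j_1,\dots,j_{\nu-1}$.

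Let $W_\nu$ be the affine space of vectors $a$ with $a_k=1$ that satisfy the first $\nu$ of these equations. Call step $\nu$ *good* if $W_{\nu-1}=\emptyset$ or $W_\nu\ne W_{\nu-1}$.

Condition on all symbols other than $X_{j_\nu}$. This determines $W_0,\dots,W_{\nu-1}$. Because the copying errors are independent, each value of $X_{j_\nu}$ still has probability at least $\theta$. A given point of $W_{\nu-1}$ satisfies the new equation for at most one of the two values. So step $\nu$ is good with conditional probability at least $\theta$.

Since $\dim W_0\le s-1$, any $s$ good steps make $W_r$ empty. If $G$ is the number of good steps, then
$$\Pr(E\text{ fits }\mathbf X)\le\Pr(G<s)\le2^s\,\mathbb E[2^{-G}]\le2^s(1-\theta/2)^r\le2^se^{-\theta L/(8s)}.$$
There are at most $n^{s-1}$ choices of $E$. By the union bound and the choice of $s$,
$$\Pr(e(\mathbf Y)\le s)\le\frac1n\,(2n)^se^{-\theta L/(8s)}\le\frac1n.\qquad∎$$

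## Appendix C: Costs with Known Parameters

We use Doeblin's splitting. A positive transition matrix can be written as $P=\eta\mathbf 1\pi+(1-\eta)R$, with $0<\eta<1$ and $R$ stochastic, and then $\pi R=\pi$. Thus each step restarts the chain from $\pi$ with probability $\eta$. Given the restart times, the blocks between them are independent and stationary. A designer who knows the parameters can sample these times from their posterior given $\mathbf X$.

For one sensitive position, erase its block. The sensitive symbol is independent of the restart times and of the other blocks, and the expected cost is at most $2/\eta$. The same argument applies when the split chain is hidden. In the Li–Stephens model the fresh draws serve as restarts, and the cost is $\sum_je^{-\rho|\xi_j-\xi_k|}$.

For a Markov chain with $\mathcal K=\{1,n\}$, erase the first and last blocks. For any output that releases a symbol, its joint probability with $(X_1,X_n)=(u,v)$ is proportional to $\pi_u\pi_v$. Keep that output with probability $\lambda(X_1,X_n)/\max\lambda$, where $\lambda(u,v)=P^{n-1}(u,v)/\pi_v$, and otherwise erase everything. The joint probability becomes proportional to $\pi_uP^{n-1}(u,v)$, so the mechanism is private. By (7), rejection has exponentially small probability, and the cost is at most $2/\eta+o(1)$.
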